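# Nearly Sharp Complexity Thresholds for Goldstein Stationarity of Weakly Convex Functions with Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $L$-Lipschitz, $m$-weakly convex and bounded below on $\mathbb R^n$. Suppose that an oracle returns an arbitrary element of its Goldstein subdifferential of radius $\rho$. For $3\rho\le\delta\le L/m$ and large $n$, we determine, up to logarithmic factors, the smallest $\varepsilon$ for which polynomially many calls yield a $(\delta,\varepsilon)$-stationary point. It is $b/\delta+\sqrt{mb}$ with $b=\min\{L\rho,\,nL\rho^2/\delta\}$. If each answer is a true subgradient at one unknown point within distance $\rho$, the same expression with $b=L\rho^2/\delta$ is, up to constants, the threshold for dimension-free complexity. Above it, a deterministic bundle method stops after a number of calls independent of $n$. Our bound on this number is polynomial for convex $f$ and exponential in $(L/\varepsilon)\log(2L/\varepsilon)$ otherwise. Below it, every randomized method needs $e^{\Omega(n)}$ calls. The lower bounds include the convex case and allow function values with error $L\rho$.

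## 1. Introduction

Nonconvex bundle methods such as [1] stop when subgradients collected in a small ball have a short convex combination. This certifies stationarity in the sense of Goldstein [2]. Shen, Li and Pang [3] use this test with inexact data: their oracle returns only an element of a Goldstein subdifferential at the trial point. They study finite termination, under an additional assumption linking the answers to directional derivatives, and do not bound the number of calls. This leaves open which accuracy such data can deliver at a reasonable cost.

Much is known for exact data. Randomized methods have dimension-free polynomial complexity on Lipschitz functions [4, 5], while deterministic methods need exponentially many calls [6, 7]. Weak convexity restores deterministic dimension-free bounds [8, 9].

For inexact data, the nonconvex bundle methods of [10, 11] converge to approximate critical points. The usual quantitative treatment of a subgradient computed at distance $\rho$ regards it as a cutting plane with error $O(L\rho)$; compare the shifted points of [12]. This leads to the accuracy $L\rho/\delta+\sqrt{mL\rho}$.

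We show when this accuracy can be improved, and by how much. We treat the *Goldstein oracle* of [3] and the more informative *point oracle*, which does not mix subgradients from different points. Throughout, $f$ is Lipschitz, weakly convex and bounded below, and $3\rho\le\delta\le L/m$. With $t=\rho/\delta$, the thresholds for $\varepsilon/L$ at the two ends of the range of $m$ are as follows.

| Oracle and budget | $m=0$ | $m=L/\delta$ | Sharp up to |
|---|---|---|---|
| Goldstein oracle, polynomially many calls | $\min\{t,\,nt^2\}$ | $\min\{\sqrt t,\,\sqrt n\,t\}$ | logarithms |
| Point oracle, number of calls independent of $n$ | $t^2$ | $t$ | constants |

In the second row, our upper bound is polynomial only for convex functions. For convex functions every positive accuracy is attainable, and the complexity at fixed parameters passes from dimension-free to $e^{\Theta(n)}$. The reason is that displaced subgradients of a convex function can imitate a hard Brouwer fixed point problem. The fixed point instances follow Hirsch, Papadimitriou and Vavasis [13] and Rubinstein [14]; our contribution there is their embedding into minimization.

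Section 2 sets up the model and proves three mean value inequalities for inexact data. Section 3 states two algorithms, and Section 4 bounds their cost. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Construction of the Model

Consider the minimization of $f:\mathbb R^n\to\mathbb R$ from a starting point $x_0$. Write $\mathbb B(x,t)$ for a closed Euclidean ball, $\partial f$ for the Clarke subdifferential, and
$$\partial_tf(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,t)}\partial f(y).$$
A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. (The roles of the two letters are reversed in [3].) We make the following assumptions, with all parameters known.

**(A1)** $f$ is $L$-Lipschitz, $f+\frac m2\|\cdot\|^2$ is convex for some $m\ge0$, and $f(x_0)-\inf f\le\Delta$.

**(A2)** $0<3\rho\le\delta$, $m\delta\le L$ and $0<\varepsilon\le L$.

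By (A1),
$$f(x)\ge f(y)+\langle g,x-y\rangle-\tfrac m2\|x-y\|^2\qquad\text{for }g\in\partial f(y).\tag{1}$$

At a query $q$, a *Goldstein oracle* returns some $g\in\partial_\rho f(q)$. A *point oracle* returns some $g\in\partial f(y)$ with $y\in\mathbb B(q,\rho)$ unknown. Both also return $f(q)$ with error at most $L\rho$. The answers may be adversarial and may depend on the history. Our algorithms never use the values.

Set
$$r=\frac\delta3,\qquad\tau=\frac\delta{6L},\qquad\Delta'=\Delta+L\delta,\qquad\theta=\min\Big\{1,\frac{n\rho}\delta\Big\},\qquad\mathcal E(b)=\frac b\delta+\sqrt{mb}.$$

Let $p_0,\dots,p_T$ be points with $\|p_{t+1}-p_t\|=\ell\le r$. A *sweep* computes vectors $g_t\in\partial_{2r}f(p_t)$ for $0\le t<T$ in one of three ways.

- *Plain sweep:* $g_t$ is the answer at $p_t$.
- *Random sweep:* $g_t$ is the mean of the answers at $S$ independent uniform points of $\mathbb B(p_t,r)$.
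- *Feedback sweep:* $g_t$ is the answer at $p_t+\tau g_{t-1}$, where $g_{-1}=0$.

For each sweep we prove an inequality of the form
$$F(p_T)-F(p_0)\ge\sum_{t<T}\langle g_t,p_{t+1}-p_t\rangle-2T(b+m\ell^2)-H,\tag{2}$$
where $F$ is $f$ or a smoothing of $f$. The first is the standard estimate.

**Lemma 1.** *With a Goldstein oracle, the plain sweep satisfies (2) with $F=f$, $b=L\rho$ and $H=0$.*

*Proof.* Let $g\in\partial f(y)$ with $y\in\mathbb B(p_t,\rho)$. Inequality (1) at $x=y+p_{t+1}-p_t$ gives
$$f(p_{t+1})-f(p_t)\ge\langle g,p_{t+1}-p_t\rangle-2L\rho-\tfrac m2\ell^2.$$
This is preserved by convex combinations of such $g$. Sum over $t$. □

To improve on it, consider the largest linearization error at $q$,
$$\alpha(q)=\max\{f(q)-f(y)-\langle g,q-y\rangle:\ y\in\mathbb B(q,\rho),\ g\in\partial f(y)\}\in[0,2L\rho].$$
We bound its mean by the method of sliding paraboloids from elliptic regularity theory; see [15].

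**Lemma 2.** *If $q$ is uniform in a ball $\mathbb B(p,r)$, then $\mathbb E\,\alpha(q)+m\rho^2\le8L\rho\,\theta\log(e/\theta)$.*

*Proof.* Fix $s>0$ and put $\phi=\frac12\|\cdot\|^2-sf$. Let $Z$ be the closed set of points $q$ for which some vector $c$ satisfies
$$\phi(y)\ge\phi(q)+\langle c,y-q\rangle\quad\text{for all }y.\tag{3}$$
For $a\in\partial f(q)$, (1) gives
$$\phi(y)\le\phi(q)+\langle q-sa,y-q\rangle+\tfrac{1+ms}2\|y-q\|^2.\tag{4}$$
Hence $c=c(q)=q-sa$ for $q\in Z$, and $\|c(q)-q\|\le sL$.

Let $q,q'\in Z$ have slopes $c,c'$. Combine (3) for $q'$ with (4) for $q$ at $y=q+(c'-c)/(1+ms)$. This yields
$$\phi(q)-\phi(q')-\langle c',q-q'\rangle\ge\frac{\|c-c'\|^2}{2(1+ms)}.$$
Adding the symmetric inequality shows that $c(\cdot)$ is $(1+ms)$-Lipschitz on $Z$. It maps $Z$ onto $\mathbb R^n$, because $\phi-\langle c,\cdot\rangle$ attains its minimum for every $c$. If $sL<r$, the image of $Z\cap\mathbb B(p,r)$ therefore contains $\mathbb B(p,r-sL)$. Comparing volumes,
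$$\Pr(q\notin Z)\le1-\Big(\frac{1-sL/r}{1+ms}\Big)^n\le\frac{4nsL}\delta.$$
The final bound is trivial if $sL\ge r$.

For $q\in Z$, (3) reads $f(x)\le f(q)+\langle a,x-q\rangle+\|x-q\|^2/(2s)$. Together with (1), this gives, for $y\in\mathbb B(q,\rho)$ and $g\in\partial f(y)$,
$$f(q)-f(y)+\langle g,y-q\rangle\le f(q)-2f(y)+f(2y-q)+\tfrac m2\rho^2\le\frac{2\rho^2}s+\tfrac32m\rho^2.$$
Consequently $\Pr(\alpha(q)>t+\frac32m\rho^2)\le8nL\rho^2/(\delta t)$ for every $t>0$. Integrate over $[0,2L\rho]$, using the bound $1$ on $[0,2L\rho\theta]$:
$$\mathbb E\,\alpha(q)\le\tfrac32m\rho^2+2L\rho\theta+8L\rho\theta\log(1/\theta).$$
Finally, $m\rho^2\le L\rho\theta$ by (A2). □

Let $f_r(x)$ be the mean of $f$ over $\mathbb B(x,r)$, the smoothing used in [16].

**Lemma 3.** *With a Goldstein oracle and any $b\ge8L\rho\,\theta\log(e/\theta)$, the random sweep satisfies (2) with $F=f_r$ and $H=0$, except with probability at most $T\exp(-Sb^2/(2L^2\delta^2))$.*

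*Proof.* Put $v=p_{t+1}-p_t$. By (1), every $g\in\partial_\rho f(q)$ satisfies
$$\langle g,v\rangle\le W(q)+m\ell^2,\qquad W(q)=f(q+v)-f(q)+\alpha(q)+m\rho^2.$$
The function $W$ does not depend on the oracle and ranges over an interval of length at most $2L\delta$. By Lemma 2, its mean on $\mathbb B(p_t,r)$ is at most $f_r(p_{t+1})-f_r(p_t)+b$. Apply Hoeffding's inequality with deviation $b$ for each $t$, and sum. □

With a point oracle the factor $n$ can be removed. The feedback sweep shifts each query uphill, as in sharpness-aware minimization [17]. A change in the subgradient then produces a quadratic gain, whereas the displacement causes only a linear loss.

**Lemma 4.** *With a point oracle, the feedback sweep satisfies (2) with $F=f$, $b=6L\rho^2/\delta$ and $H=L\delta/2$.*

*Proof.* For $t<T$ write $g_t\in\partial f(y_t)$, where $y_t=p_t+\tau g_{t-1}+\xi_t$ and $\|\xi_t\|\le\rho$. Define $y_T$ by the same formula with $\xi_T=0$, and put $D_t=g_t-g_{t-1}$. Summation by parts gives
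$$\sum_{t<T}\langle g_t,D_t\rangle\ge\tfrac12\sum_{t<T}\|D_t\|^2,\qquad\sum_{t<T}\langle g_t,\xi_{t+1}-\xi_t\rangle=-\sum_{t<T}\langle D_t,\xi_t\rangle.$$
Since $m\tau\le1/6$,
$$\tfrac m2\|y_{t+1}-y_t\|^2\le\tfrac{3m}2\big(\ell^2+\tau^2\|D_t\|^2+4\rho^2\big)\le2m\ell^2+\tfrac\tau4\|D_t\|^2+\frac{\rho^2}\tau.$$
Summing (1) along $y_0,\dots,y_T$ yields
$$f(y_T)-f(y_0)\ge\sum_{t<T}\Big[\langle g_t,p_{t+1}-p_t\rangle+\tfrac\tau4\|D_t\|^2-\rho\|D_t\|-\frac{\rho^2}\tau-2m\ell^2\Big].$$
Here $\frac\tau4\|D_t\|^2-\rho\|D_t\|\ge-\rho^2/\tau=-b$. Replacing $y_0,y_T$ by $p_0,p_T$ costs at most $L\rho+\tau L^2\le L\delta/2$. □

Let $\operatorname{agg}(s,g)$ be the shortest vector in the segment $[s,g]$. The next estimate is the familiar one behind [18, 4, 5].

**Lemma 5.** *Let $0<\|s\|\le G$, $\|g\|\le G$ and $\langle g,s\rangle\le\|s\|^2/2$. Then $\|\operatorname{agg}(s,g)\|^{-2}\ge\|s\|^{-2}+1/(16G^2)$, where $0^{-2}=\infty$.*

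*Proof.* For $t\in[0,1]$, we have $\|s+t(g-s)\|^2\le(1-t)\|s\|^2+4G^2t^2$. Take $t=\|s\|^2/(8G^2)$ and use $1/(1-a)\ge1+a$. □

## 3. Algorithms

The first algorithm works with any of the three sweeps. Let $H$ be the corresponding constant in (2).

**Algorithm 6** (path bundle method).

*Step 0 (initialization).* Set $M=1+\lfloor16mr/\varepsilon\rfloor$, $\ell=r/M$, $K=1+\lfloor8H/(\varepsilon r)\rfloor$, $c_0=x_0$ and $j=1$.

*Step 1 (new aggregate).* Let $s_j$ be the answer at $c_{j-1}$.

*Step 2 (stopping test and path extension).* If $\|s_j\|\le\varepsilon$, return $c_{j-1}$. Otherwise set $d_j=s_j/\|s_j\|$ and $c_j=c_{j-1}-rd_j$. If $j<K$, increase $j$ by one and go to Step 1.

*Step 3 (backward sweep).* Sweep the polygon $c_K,c_{K-1},\dots,c_0$ in this order, using $M$ equal steps on each edge. Let $\bar g_i$ be the mean of the $M$ vectors obtained on the edge from $c_i$ to $c_{i-1}$.

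*Step 4 (descent test).* If $\langle\bar g_i,d_i\rangle\ge\varepsilon/2$ for all $i$, set $c_0=c_K$ and $j=1$, and go to Step 1 (serious step). Otherwise let $j$ be the first index that fails, replace $s_j$ by $\operatorname{agg}(s_j,\bar g_j)$, and go to Step 2 (null step).

The second algorithm is for convex $f$ and a point oracle.

**Algorithm 7** (exchange bundle method).

*Step 0 (initialization).* Set $P=\lceil4\Delta'/(\tau\varepsilon^2)\rceil$, $\beta=P\tau/2$ and $g_1=\dots=g_P=0$.

*Step 1 (trial point).* Set $\bar g=\frac1P\sum_ig_i$, $x=x_0-\beta\bar g$ and $d=0$.

*Step 2 (probing).* For each $i$, let $g_i'$ be the answer at $x-rd+\tau g_i$. Let $\bar g'$ be the mean of these answers.

*Step 3 (exchange).* If $\langle d,g_i'-g_i\rangle\ge\varepsilon/4$ for some $i$, replace one such $g_i$ by $g_i'$ and go to Step 1.

*Step 4 (aggregation and stopping test).* If $d=0$, set $s=\bar g'-\bar g$; otherwise replace $s$ by $\operatorname{agg}(s,\bar g'-\bar g)$. If $\|s\|\le\varepsilon/2$, return $x$. Otherwise set $d=s/\|s\|$ and go to Step 2.

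Three comments may help.

(a) In Algorithm 6 we always have $s_j\in\partial_\delta f(c_{j-1})$. Its output is therefore certified even when the sweep is random.

(b) For $K=1$, Algorithm 6 is the scheme of [4, 5] with a sweep in place of a sampled gradient. For the feedback sweep, the long path absorbs the endpoint loss $H$. The path is traversed backward because (2) is one-sided.

(c) Algorithm 7 resembles dual coordinate ascent [19]. The shifts $\tau g_i$ add a convex quadratic term to the dual objective, which absorbs the displacement errors.

## 4. Convergence Analysis

Put $U=L/\varepsilon$ and $V=\Delta'/(\varepsilon\delta)$, so that $1\le U\le V$. All implied constants are absolute.

**Lemma 8.** *Put $b_0=\varepsilon\ell/16$, with $\ell$ as in Algorithm 6.*

*(i) If $\varepsilon\ge100\,\mathcal E(b)$, then $b\le b_0$.*

*(ii) As long as its sweeps satisfy (2) with $b=b_0$ and a fixed $F\in\{f,f_r\}$, Algorithm 6 performs at most $(1+24V)\lceil16U^2\rceil^K$ sweeps.*

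*Proof.* (i) We have $b\le0.03\,\varepsilon r$ and $mb\le10^{-4}\varepsilon^2$. Hence $16Mb\le16b+256mrb/\varepsilon\le\varepsilon r$.

(ii) We have $m\ell\le\varepsilon/16$ and $T=KM$. At a serious step, (2) therefore gives
$$F(c_0)-F(c_K)\ge\tfrac12K\varepsilon r-\tfrac14K\varepsilon r-H\ge\tfrac18K\varepsilon r.$$
Since $F(x_0)-\inf F\le\Delta'$, there are at most $24V$ serious steps.

Let $n_j$ count the updates of $s_j$ since Step 1 last created it. At each sweep all $\|s_j\|>\varepsilon$, so Lemma 5 gives $n_j<16U^2$. A null step increases one counter and leaves the preceding ones unchanged. Thus $(n_1,\dots,n_K)$ increases lexicographically, and each center $c_0$ accounts for at most $\lceil16U^2\rceil^K$ sweeps. □

**Theorem 9.** *Under (A1) and (A2), Algorithm 6 returns a $(\delta,\varepsilon)$-stationary point within the following numbers of calls.*

*(i) With a Goldstein oracle and $\varepsilon\ge100\,\mathcal E(L\rho)$, plain sweeps use $O(VU^3)$ calls.*

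*(ii) With a Goldstein oracle, $\varepsilon\ge800\,\mathcal E(L\rho\,\theta\log(e/\theta))$ and $\gamma\in(0,1)$, random sweeps with a suitable $S$ use $O(VU^7\log(2V/\gamma))$ calls with probability at least $1-\gamma$.*

*(iii) With a point oracle and $\varepsilon\ge600\,\mathcal E(L\rho^2/\delta)$, feedback sweeps use $V(2U)^{O(U)}$ calls.*

*Proof.* We have $M=O(U)$ by (A2), and $\mathcal E(ab)\le a\mathcal E(b)$ for $a\ge1$. By Lemma 8(i), Lemmas 1, 3 and 4 apply with $b=b_0$ in the respective cases. At most $K$ calls are made in Step 1 before each sweep.

In (i) and (ii), $K=1$, so Lemma 8(ii) bounds the total number of sweep steps by $O(VU^3)$. This proves (i). For (ii), note that $L\delta/b_0=O(U^2)$. By Lemma 3, a choice $S=O(U^4\log(2V/\gamma))$ makes all these sweeps satisfy (2) with probability at least $1-\gamma$. In (iii), $K=1+\lfloor12U\rfloor$ and each sweep uses $KM$ calls. □

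For convex $f$, the subgradient inequality implies
$$\langle g,x_0-x\rangle\le\Delta'\qquad\text{for all }x\text{ and }g\in\partial_\delta f(x).\tag{5}$$

**Theorem 10.** *Assume (A1) and (A2) with $m=0$, a point oracle, and $\varepsilon\ge144L\rho^2/\delta^2$. Then Algorithm 7 returns a $(\delta,\varepsilon)$-stationary point after $O(V^3U^4)$ calls.*

*Proof.* With $f^*$ the convex conjugate of $f$, define
$$\Psi=\frac1P\sum_i\Big[\langle g_i,x_0\rangle-f^*(g_i)+\frac\tau2\|g_i\|^2\Big]-\frac\beta2\|\bar g\|^2.$$
Initially $\Psi=\inf f$. At all times $\Psi\le f(x_0)+\tau L^2/2\le\inf f+\Delta'$.

Consider an exchange and put $D=g_i'-g_i$. We have $g_i'\in\partial f(y)$ with $y=x-rd+\tau g_i+\xi$ and $\|\xi\|\le\rho$. Hence $f^*(g_i')-f^*(g_i)\le\langle y,D\rangle$. The increase of $P\Psi$ is therefore at least
$$\langle x+\tau g_i-y,D\rangle+\Big(\frac\tau2-\frac\beta{2P}\Big)\|D\|^2\ge r\langle d,D\rangle-\rho\|D\|+\frac\tau4\|D\|^2\ge\frac{r\varepsilon}4-\frac{\rho^2}\tau\ge\frac{r\varepsilon}8.$$
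So there are at most $24PV$ exchanges.

If $d\ne0$ and no exchange occurs, then $\langle d,\bar g'-\bar g\rangle<\varepsilon/4<\|s\|/2$. By Lemma 5 with $G=2L$, Step 2 is executed $O(U^2)$ times for each trial point. Since $P=O(UV)$, the total number of calls is $O(P^2VU^2)=O(V^3U^4)$.

At termination, $g^*=\bar g+s$ is a convex combination of the vectors $\bar g'$ computed for the current $x$. Thus $g^*\in\partial_\delta f(x)$. By (5) and $\beta\ge2\Delta'/\varepsilon^2$,
$$\|g^*\|^2=\frac{\langle g^*,x_0-x\rangle}\beta+\langle g^*,s\rangle\le\frac{\varepsilon^2}2+\frac\varepsilon2\|g^*\|.$$
Hence $\|g^*\|\le\varepsilon$. □

For convex functions, any smaller accuracy is attainable at exponential cost.

**Proposition 11.** *Under (A1) and (A2) with $m=0$, at most $(1+6V)^n$ calls to a Goldstein oracle determine a $(\delta,\varepsilon)$-stationary point.*

*Proof.* Put $R=\Delta'/\varepsilon$. Query an $r$-net $\{q_i\}$ of $\mathbb B(x_0,R)$ with at most $(1+2R/r)^n$ points. Let $G(x)$ be the mean of the answers with weights proportional to $(2r-\|x-q_i\|)_+$. Then $G$ is continuous on the ball, and $G(x)\in\partial_\delta f(x)$.

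Suppose that $\|G\|>\varepsilon$ throughout the ball. By Brouwer's theorem, $x\mapsto x_0-RG(x)/\|G(x)\|$ has a fixed point. There $\langle G(x),x_0-x\rangle>\Delta'$, contrary to (5). So the known function $G$ has a point with $\|G(x)\|\le\varepsilon$. □

## 5. Lower Bounds

Auxiliary notation in this section is independent of the algorithms. We use the bound $\Pr(\langle u,e\rangle\ge t)\le\exp(-dt^2/2)$, valid for $t\geq0$, a fixed unit vector $e$ and a uniform unit vector $u$ in $\mathbb R^d$.

The first lemma is a version of the lower bounds in [13, 14]. We prove the form needed here, hiding random directions as in [20]. Put $\kappa=1/100$.

**Lemma 12.** *There are absolute constants $\Lambda,C_0\ge1$ with the following property. For $N\ge2$ and $d\ge C_0\log N$, there is a random $\Lambda$-Lipschitz map $\Phi:\mathbb R^d\to\mathbb B(0,1)$ such that every randomized method using $N$ evaluations outputs a point with $\|x-\Phi(x)\|<\kappa$ with probability at most $1/10$.*

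*Proof.* Put $T=3N+3$ and $v_0=0$, and take independent uniform unit vectors $v_1,\dots,v_T$. Let $\mathcal G$ be the event that $|\langle v_i,v_j\rangle|\le\kappa$ for all $i\ne j$. Let $\Gamma$ be the piecewise linear path with $\Gamma(i)=v_i$, constant on each side of $[0,T]$. Write $S_i=[v_i,v_{i+1}]$, and let $a(x)$ be the distance from $x$ to the path. Define
$$w_i(x)=\big(\langle v_i,x\rangle-\tfrac14\big)_+,\qquad t(x)=\frac{\sum_iiw_i(x)}{\max\{\frac14,\sum_iw_i(x)\}},\qquad\Phi(x)=\phi_1(a(x))\,\Gamma\big(t(x)+\phi_2(a(x))\big).$$
Here $\phi_1$ decreases linearly from $1$ to $0$ on $[2\kappa,3\kappa]$, and $\phi_2$ decreases linearly from $2$ to $-2$ on $[\kappa,2\kappa]$. Both are extended continuously by constants.

Assume $\mathcal G$. If $\operatorname{dist}(x,S_i)<4\kappa$, only $w_i$ and $w_{i+1}$ can be nonzero. For $i\ge1$ their sum is at least $\frac12-9\kappa>\frac14$. Thus $t(x)\in[i,i+1]$, and $t$ has an absolute local Lipschitz constant there. As $\Phi=0$ where $a\ge3\kappa$, the map $\Phi$ is globally Lipschitz with an absolute constant.

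For $j\ge1$, the functional $\langle(v_j+v_{j+1})/2,\cdot\rangle$ shows that
$$\operatorname{dist}(S_j,\operatorname{conv}\{v_0,\dots,v_{j-1}\})\ge\tfrac12-2\kappa.\tag{6}$$
We claim that $\|x-\Phi(x)\|\ge\kappa$ if $a(x)\ge3\kappa$, or if a nearest segment $S_i$ has $i\le T-3$.

- If $a\in[\kappa,2\kappa]$ or $a\ge3\kappa$, then $\Phi(x)$ lies on the path.
- If $a\le\kappa$, then $\Phi(x)\in S_{i+2}$, and (6) applies.
- If $a\in[2\kappa,3\kappa]$, then $\Phi(x)=0$ for $i=0$. For $i\ge1$ we have $\Phi(x)\in\operatorname{conv}\{v_0,\dots,v_{i-1}\}$, and (6) applies.

Let $\Phi_j$ be the map built from $v_0,\dots,v_j$ alone. All these maps vanish for $\|x\|>2$. If $\langle v_i,x\rangle\le1/4$ for all $i>j$, no $S_i$ with $i>j$ is within $3\kappa$ of $x$. In that case $\Phi(x)=\Phi_{j+3}(x)$.

Now, without conditioning, answer the $j$th query $x_j$ by $\Phi_{3j}(x_j)$, and call the output $x_{N+1}$. Then $x_j$ is independent of the $v_i$ with $i>3(j-1)$. Except with probability $T^2e^{-d\kappa^2/2}+T^2e^{-d/128}$, the event $\mathcal G$ holds and $\langle v_i,x_j\rangle\le1/4$ for all such pairs with $\|x_j\|\le2$. The exceptional probability is at most $1/20$ for large $C_0$. Otherwise the run agrees with the run on $\Phi$, and the claim applies to the output. Conditioning on $\mathcal G$ finishes the proof. □

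We now build an objective that is a maximum of many pieces. A small displacement will let the oracle select the piece that imitates the field $x-\Phi(x)$ at the query. Pieces that disagree with this field will share a hidden descent direction, so they create no additional stationary points.

**Parameters.** Put $\nu=\kappa/(100\Lambda)$ and $\zeta=\nu^2/8$. We work in units where $\delta=\zeta$ and $L=300$, and assume $m\le1$. Let $2\le n\le N\le e^{cn}$ and $d=\lceil C_0\log N\rceil$. The absolute constant $c$ is chosen last, so that $d/n$ is as small as needed. Split the variable as
$$X=(v,z),\qquad v=(x,w),\qquad x\in\mathbb R^d,\quad z\in\mathbb R^k,\quad k=\lceil n/3\rceil.$$
The block $w$ then has dimension at least $n/3$.

Draw $\Phi$ from Lemma 12 and, independently, a uniform unit vector $u$ in the $w$-space. Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,\nu^2]$ and $\chi'=1$ on $[2\nu^2,\infty)$. Let $A\subset\mathbb B(0,11)\subset\mathbb R^d$ be a $\nu$-net of that ball with $e^{O(d)}$ points. Define
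$$\psi_*(v)=4\langle u,w\rangle,\qquad\psi_a(v)=-\langle\Phi(a),x\rangle+\chi\Big(\frac{\|x-a\|^2}{100}+\psi_*(v)\Big),\quad a\in A.$$
These functions are convex.

Fix a $C^2$ function $\sigma$ of period $\Pi=10^5$ with $\sigma'=1$ on $[0,1]$ and $-\kappa/100\le\sigma'\le1$. A *label* is a triple $\lambda=(a,i,j)\in A\times\{1,\dots,N\}\times\mathbb Z_\Pi$. There are at most $e^{C_1d}$ labels, with $C_1$ absolute. Set
$$D=\begin{cases}\rho&\text{for the point oracle},\\[2pt]\min\Big\{1,\dfrac{\rho k}{64(C_1+5)d}\Big\}&\text{for the Goldstein oracle},\end{cases}\qquad B=D\rho,\qquad\mu=c_1\max\{B,\sqrt{mB}\},$$
where $c_1$ is a small absolute constant. Then $\rho\le D\le1$ and $\mu\le c_1\sqrt B\le c_1\rho\sqrt{n/d}$.

**Pieces.** Draw independent uniform $\vartheta_1,\dots,\vartheta_N\in\mathbb Z_\Pi$. If $m\le B$, put $h_{(a,i,j)}=\psi_a$. If $m>B$, put $\ell=\sqrt{B/m}$ and
$$h_{(a,i,j)}=\psi_*+\ell\,\sigma\Big(\frac{\psi_a-\psi_*}\ell+j+\vartheta_i\Big).$$
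On $\|v\|\le11$, we have $|h_\lambda-\psi_*|=O(1)$ in the first case. In the second, $|h_\lambda-\psi_*|=O(\ell)$ and $\|\nabla^2h_\lambda\|=O(1/\ell)$. We can therefore fix $c_1\le1/120$ so that, on this ball,
$$\mu|h_\lambda-\psi_*|\le10^{-4}B,\qquad\|\nabla h_\lambda\|\le7,\qquad\mu h_\lambda\text{ is }m\text{-weakly convex}.\tag{7}$$

**Sites.** Each piece is attached to *sites* in $\mathbb R^k$. The set of sites is $\mathcal P$, and the label of $p\in\mathcal P$ is $\lambda(p)$.

For the point oracle, choose unit vectors $e_\lambda$ at mutual distance at least $1$. This is possible because a maximal such family has at least $e^{k/8}$ members. Let $\mathcal P_0$ be a maximal $\rho/8$-separated set in $\mathbb R^k$, and let $p_0(z)$ be a point of $\mathcal P_0$ nearest to $z$. The sites with label $\lambda$ form the set $\mathcal P_0+\rho e_\lambda/32$.

For the Goldstein oracle, let $\mathcal P$ be an independent homogeneous Poisson process with one expected point in a ball of radius $D$. Its points receive independent uniform labels.

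A site $p$ is *exposed from $z$* if some $z'\in\mathbb B(z,\rho/4)$ satisfies
$$\|z'-p\|^2+\frac B{1024}\le\min\big\{4D^2,\ \operatorname{dist}(z',\mathcal P\setminus\{p\})^2\big\}.\tag{8}$$
Call $z$ *regular* if $|\operatorname{dist}(z,\mathcal P)-D|\le\rho$ and the following holds for every label $\lambda$:

- for the point oracle, $p_0(z)+\rho e_\lambda/32$ is exposed from $z$;
- for the Goldstein oracle, $z$ is a convex combination of sites that have label $\lambda$ and are exposed from $z$.

**Lemma 13.** *Each fixed $z$ is regular with probability at least $1-3e^{-d}$.*

*Proof.* For the point oracle, the sites are $\rho/32$-separated, and each indicated site $p$ lies within $\rho/4$ of $z$. Taking $z'=p$ shows that every $z$ is regular.

For the Goldstein oracle, put $s=\rho/16$ and $E=ks/D\ge(4C_1+20)d$. The probability of a site within $D-s$ of $z$ is at most $(1-s/D)^k\le e^{-E}$.

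For a site $p$ with $D-s\le\|p-z\|\le D+s$, obtain $z'$ by moving $z$ a distance $4s$ toward $p$. Then $\|z'-p\|\le D-3s$. The second factorial moment measure of a Poisson process is the square of its intensity measure [21]. So the expected number of pairs $(p,p')$ with such a $p$ and another site $p'\in\mathbb B(z',D-2s)$ is at most
$$(1+s/D)^k(1-2s/D)^k\le e^{-E}.$$
Also $(D-2s)^2-(D-3s)^2\ge B/16$. Hence all sites in $\mathbb B(z,D+s)$ are exposed, except with probability $2e^{-E}$.

The number $J$ of sites in this ball with a given label is Poisson with mean
$$\bar J\ge e^{E/2-C_1d}\ge e^{(C_1+10)d}\ge16k,$$
where we used $k\le N\le e^d$. Wendel's theorem [22] states that the convex hull of $J$ independent uniform points in a $k$-dimensional ball misses its center with probability $\Pr(\operatorname{Bin}(J-1,\frac12)\le k-1)$. By Chebyshev's inequality, this is at most $16/\bar J$ when $J\ge\bar J/2$, and $\Pr(J<\bar J/2)\le4/\bar J$. Summing over the labels gives a further failure probability of at most $20e^{-10d}\le e^{-d}$. Outside these events, $z$ is regular. □

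**The objective.** Put $|X|_*=\max\{\|v\|,\|z\|\}$ and $Q=\{|X|_*<11\}$. Let $\omega$ be the convex function with $\omega(0)=0$ whose gradient is the projection onto $\mathbb B(0,11)$. Define
$$\Omega(X)=\mu\,\omega(v)+\omega(z),\qquad W(X)=200(|X|_*-10),$$
and, on $Q$,
$$\varphi(X)=\frac{D^2}2+\max\Big\{\mu\psi_*(v)-2D^2,\ \max_{p\in\mathcal P}\big[\mu h_{\lambda(p)}(v)-\tfrac12\|z-p\|^2\big]\Big\}.$$
Set $f=\Omega+\max\{\varphi,W\}$ on $Q$, and $f=\Omega+W$ elsewhere.

**Lemma 14.** *The function $f$ is coercive, $300$-Lipschitz and $m$-weakly convex, and $f(0)-\inf f\le100$. Moreover, $\operatorname{dist}(0,\partial_\zeta f(X^\circ))\ge\mu\kappa/6$ in each of the following cases:*

*(i) $|X^\circ|_*\ge9$;*

*(ii) $|X^\circ|_*<9$, $|\langle u,w^\circ\rangle|\le\zeta$ and $\|x^\circ-\Phi(x^\circ)\|\ge\kappa$.*

*Proof.* With $R(z)=\min\{2D,\operatorname{dist}(z,\mathcal P)\}$, (7) gives
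$$\big|\varphi-\mu\psi_*-\tfrac12(D^2-R(z)^2)\big|\le10^{-4}B.\tag{9}$$
Thus $|\varphi|\le50$ on $Q$. It follows that $f=\Omega+\varphi$ for $|X|_*<9.5$, and $f=\Omega+W$ for $|X|_*>10.5$.

An active site lies within $3D\le3$ of $z$, so $\varphi$ is $4$-Lipschitz. On $Q$ we have $\omega(z)=\frac12\|z\|^2$, which cancels the concave quadratic in each piece. By (7), $f$ is locally a finite maximum of $m$-weakly convex functions. The first assertions follow.

For the remaining ones, it suffices to bound a fixed linear functional from below on all subgradients at points of $\mathbb B(X^\circ,\zeta)$.

(i) If $\|v^\circ\|\ge9$, test with $(v^\circ/\|v^\circ\|,0)$. The term $\Omega$ contributes at least $\mu(9-\zeta)$, the term $W$ at least $0$, and $\varphi$ at least $-7\mu$. If $\|z^\circ\|\ge9$, test with $(0,z^\circ/\|z^\circ\|)$. The corresponding bounds are $9-\zeta$, $0$ and $-3$.

(ii) Let $\hat e$ be the unit vector along $x^\circ-\Phi(x^\circ)$. Test the $v$-component with $e=(\hat e,u)$. For $\|v-v^\circ\|\le\zeta$,
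$$\langle v,e\rangle\ge\kappa-3\zeta+\langle\Phi(x^\circ),\hat e\rangle.$$
Hence $\langle v+\nabla\psi_*,e\rangle\ge\kappa/2$. With $\chi'$ evaluated at its argument in $\psi_a$, we also have
$$\langle v+\nabla\psi_a,e\rangle\ge\kappa-3\zeta-\|\Phi(a)-\Phi(x^\circ)\|+3\chi'.$$
If $\chi'=1$, this exceeds $\kappa/2$. If $\chi'<1$, then $\|x-a\|^2/100\le2\nu^2+8\zeta=3\nu^2$. Therefore $\|\Phi(a)-\Phi(x^\circ)\|\le20\Lambda\nu=\kappa/5$, and the lower bound is again at least $\kappa/2$.

Every $\nabla h_\lambda$ has the form $(1-t)\nabla\psi_*+t\nabla\psi_a$ with $t\in[-\kappa/100,1]$. Since $\langle v+\nabla\psi_a,e\rangle\le25$, we obtain $\langle v+\nabla h_\lambda,e\rangle\ge\kappa/4$. The $v$-component of each subgradient of $f$ is $\mu$ times a convex combination of $v+\nabla\psi_*$ and the vectors $v+\nabla h_\lambda$. As $\|e\|=\sqrt2$, the claim follows. □

**The answers.** At the $i$th query $q=(x,w,z)$, define the *nominal answer* as follows. Its value is $\Omega(q)+\max\{0,W(q)\}$. Its vector depends on the position of $q$.

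- If $|q|_*\ge10-\rho/2$, move the longer of the blocks $v,z$ radially outward by $\rho$, choosing $v$ in a tie. Return $\nabla(\Omega+W)$ at the resulting point $y$.
- Otherwise, let $a\in A$ be nearest to $x$. Return $(\mu(x-\Phi(a)),\mu w,\tilde z)$, where $\tilde z=z$ for the Goldstein oracle and $\tilde z=p_0(z)+\rho e_{(a,i,j_i)}/32$ for the point oracle.

Here $j_i=0$ if $m\le B$. If $m>B$, it is determined by
$$j_i+\vartheta_i\equiv-\big\lfloor(\psi_a(v)-\psi_*(v))/\ell\big\rfloor\pmod\Pi.$$

**Lemma 15.** *The nominal answer is admissible if $q\notin Q$. It is also admissible if $q\in Q$, $z$ is regular and $|\langle u,w\rangle|\le30\sqrt{d/n}$.*

*Proof.* The first case is immediate. In the second, $\mu|\psi_*(v)|\le\rho$ and $|R(z)-D|\le\rho$. By (9), $|\varphi(q)|\le3\rho$, so the value is admissible. Moreover, $|\varphi|\le7\rho$ on $Q\cap\mathbb B(q,\rho)$.

If $|q|_*\ge10-\rho/2$, then $W(y)\ge100\rho$. Hence $f=\Omega+W$ near $y$, and the vector is admissible.

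Otherwise $W<-50\rho<\varphi$ on $\mathbb B(q,\rho/4)$. We may assume $30\sqrt{d/n}\le\zeta$, so the argument of $\chi$ in $\psi_a(v)$ is below $\nu^2$. For $\lambda=(a,i,j_i)$, the choice of $j_i$ then gives
$$\nabla h_\lambda(v)=\nabla\psi_a(v)=(-\Phi(a),0).$$
Let $p$ be an exposed site with label $\lambda$, and let $z'$ be as in (8). By (7) and (8), its piece is the only active one at $(v,z')$. Thus
$$\nabla f(v,z')=(\mu(x-\Phi(a)),\mu w,p).$$
By regularity, the nominal vector is one of these gradients for the point oracle, and a convex combination of them for the Goldstein oracle. □

We can now prove the lower bound.

**Theorem 16.** *There are absolute constants $c,C>0$ with the following property. Let $L>0$, $0<3\rho\le\delta$, $0\le m\le L/\delta$ and $2\le n\le N\le e^{cn}$. Put*
$$b=\begin{cases}L\rho\,\min\Big\{1,\dfrac{n\rho}{\delta\log N}\Big\}&\text{for the Goldstein oracle},\\[6pt]L\rho^2/\delta&\text{for the point oracle}.\end{cases}$$
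*For every randomized method making at most $N$ calls, there are a coercive function $f$ on $\mathbb R^n$, satisfying (A1) with $x_0=0$ and $\Delta=CL\delta$, and an admissible oracle such that the output $X^\circ$ satisfies*
$$\operatorname{dist}(0,\partial_\delta f(X^\circ))>c\,\mathcal E(b)$$
*with probability at least $3/4$. For $m=0$, the function is convex.*

*Proof.* Rescale the argument and the values so that $\delta=\zeta$ and $L=300$. Replacing $m$ by $\min\{m,1\}$ shrinks the function class and changes $\mathcal E(b)$ by at most an absolute factor. The construction above then applies, and $\mu$ is at least an absolute multiple of $\mathcal E(b)$.

First run the method with nominal answers, whether or not they are admissible. When $m>B$, the variable $\vartheta_i$ is used only at call $i$. So $j_i$ is uniform and independent of $u$, $\Phi$, $\mathcal P$, the random choices of the method and the earlier answers. The run can therefore be simulated with at most $N$ evaluations of $\Phi$ and independent random choices. In particular, its queries and output are independent of $u$ and $\mathcal P$.

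By Lemma 12, $\|x^\circ-\Phi(x^\circ)\|\ge\kappa$ except with probability $1/10$. By Lemma 13, all queried $z$ are regular except with probability $3Ne^{-d}$. The spherical cap bound gives $|\langle u,w\rangle|\le30\sqrt{d/n}\le\zeta$ for every query or output in $Q$, except with probability $2(N+1)e^{-d}$. For $C_0$ large, these probabilities sum to at most $1/4$.

Let the actual oracle give the nominal answer whenever it is admissible, and an exact answer otherwise. Outside the exceptional events, Lemma 15 shows that the two runs coincide. Lemma 14 then gives $\operatorname{dist}(0,\partial_\delta f(X^\circ))\ge\mu\kappa/6$. By averaging, some realization of the function and the oracle has the stated property. □

## 6. Conclusions

Under (A1) and (A2), the attainable accuracy is governed by $b/\delta+\sqrt{mb}$. For the oracle of [3], Theorems 9 and 16 identify $b=\min\{L\rho,nL\rho^2/\delta\}$ up to logarithmic factors for polynomial budgets. They match up to constants when $n\ge(\delta/\rho)\log N$. For the point oracle, they identify $b=L\rho^2/\delta$ up to constants as the boundary between dimension-free and exponential complexity.

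For convex functions with $\Delta\ge CL\delta$, Theorem 10, Proposition 11 and Theorem 16 give a dichotomy for the point oracle at $\varepsilon\asymp L\rho^2/\delta^2$. Above this accuracy the cost is polynomial and independent of $n$. Below it, at fixed parameters, the cost is $e^{\Theta(n)}$.

We have not removed the logarithmic gap for the Goldstein oracle. We also do not know whether the bound in Theorem 9(iii) can be made polynomial in $L/\varepsilon$ for nonconvex functions.
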